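\documentclass[10pt]{article}

\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Osc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title{Directional differentiability of a rate-independent evolution\\ with non-smooth dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

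\begin{document}
\maketitle

\begin{abstract}
We study the control-to-state map of the rate-independent inclusion $0\in\partial|\dot z|-\Delta z-g$, a sweeping process over an infinite-dimensional, non-polyhedric set. In one space dimension we prove that this map is Hadamard directionally differentiable at every control, with no assumption on the free boundaries. In any dimension the same holds if the control has a bounded rate and the two yield zones stay apart. From dimension two on, boundedness cannot be replaced by integrability to every finite power. The derivative is in general not the limit of the derivatives of the viscous problems, and it is not determined by the state and the tangent cones along the trajectory.
\end{abstract}

{\small
\noindent{\bf Keywords:} rate-independent system, sweeping process, directional differentiability, optimal control.

\medskip
\noindent{\bf AMS subject classification:} 49K40, 47J40, 49J40, 35R35.
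}

\section{Introduction}

This article concerns the dependence of a non-smooth evolution on its control. On a bounded Lipschitz domain $\Omega\subset\R^d$ and a time interval $I=(0,T)$, consider the dissipation and the energy
\[
\mathcal D_\sigma(v):=\int_\Omega |v|+\frac\sigma2|\nabla v|^2\dx,\qquad
\mathcal E(z,g):=\int_\Omega\frac12|\nabla z|^2-zg\dx
\]
on $H^1_0(\Omega)$, with viscosity $\sigma\ge0$. The balance of forces between the state $z$ and the control $g$ reads
\begin{equation}\label{eq:state}
0\in\partial|\dot z|-\Delta z-\sigma\Delta\dot z-g,\qquad z(0)=0.
\end{equation}
Optimal control of \eqref{eq:state} was studied by Geiger and Wachsmuth \cite{GW} for $\sigma>0$, and by Stefanelli, Wachsmuth and Wachsmuth \cite{SWW} for $\sigma=0$. Both papers smooth the modulus, pass to the limit, and recover a part of the optimality system that a formal calculation suggests. The benchmark for such systems is Bouligand stationarity, that is, non-negativity of the directional derivatives of the reduced objective. This raises the question whether the control-to-state map has directional derivatives at all. We treat the rate-independent case $\sigma=0$, in which \eqref{eq:state} is no longer an ordinary differential equation in $H^1_0(\Omega)$.

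For $\sigma=0$ the inclusion is the sweeping process $\dot z\in N_K(\lambda)$, where
\[
\lambda:=g+\Delta z,\qquad K:=\{v\in L^\infty(\Omega)\mid |v|\le1\text{ a.e.}\}\subset H^{-1}(\Omega).
\]
The state can increase only where $\lambda=1$ and decrease only where $\lambda=-1$. We call these sets the yield zones. The set $K$ has empty interior and is not polyhedric \cite{CW}.

We recall what is known about related problems. Directional differentiability for elliptic variational inequalities over polyhedric sets goes back to Mignot \cite{Mignot}. The elliptic inequality that forms one time step of \eqref{eq:state} was treated by Christof and Meyer \cite{CM} under structural assumptions on the solution. For viscous evolutions, results of this kind lead to strong stationarity systems, see \cite{Betz}. The unilateral parabolic obstacle problem was settled by Christof \cite{Christof} through pointwise convexity, and the bilateral one by Blomeyer and Christof \cite{BlC}. In the rate-independent setting, Brokate and Krej\v{c}\'{\i} \cite{BK} differentiated the scalar play operator, and \cite{BC1} derives optimality conditions from this. Skorokhod maps on polyhedra are treated in \cite{LR}. The closest result to ours is due to Brokate and Christof \cite{BC2}: the sweeping process over a finite-dimensional polyhedron is directionally differentiable if and only if the polyhedron is non-obtuse. We know of no differentiability result for a sweeping process with distributed two-sided constraints.

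Our main result, Theorem \ref{thm:1d}, gives directional differentiability at every control for $d=1$. The yield zones may touch and may be arbitrarily irregular. Theorems \ref{thm:sep} and \ref{thm:counter} show what survives in higher dimensions and what does not. The usual strategy is to show that all limits of difference quotients solve a uniquely solvable problem built from tangent cones. Theorem \ref{thm:visc} shows that this cannot work here.

Instead, we split the difference quotient into two parts by weighting its spatial derivative with $(1\pm\lambda)/2$. Up to a remainder, each part is monotone in the step size (Section \ref{sec:split}). On a time interval of length $\tau$ the remainder is $O(\tau)$. In Section \ref{sec:limit} we improve this to $o(\tau)$ at almost every time. The use of convexity for a single constraint is borrowed from \cite{BK,Christof}. Deducing uniqueness from a contraction property and a local error of size $o(\tau)$ is familiar from conservation laws \cite{Bressan}.

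\subsubsection*{Notation and function spaces}
We set $V:=H^1_0(\Omega)$ with $\|v\|_V:=\|\nabla v\|_2$, and $Q:=I\times\Omega$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. The inverse Laplacian $G:=\Delta^{-1}\colon V^*\to V$ is an isometry. As in \cite{GW}, a star, as in $W^{1,1}_\star(I,V)$, indicates a zero initial value. We write $\Sign:=\partial|\cdot|$ and $a^\pm:=\max(\pm a,0)$. Subscripts $t$ and $x$ denote partial derivatives.

\section{The non-smooth solution operator}\label{sec:results}

For $\sigma=0$ and $g\in W^{1,1}_\star(I,V^*)$, the inclusion \eqref{eq:state} has a unique solution $z=\Sol(g)\in W^{1,1}_\star(I,V)$. The map $\Sol$ is Lipschitz continuous with values in $C(\bar I,V)$, see \cite[Section I.3]{Krejci} and \cite[Section 3]{SWW}. For $\sigma>0$ we denote the solution operator by $\Sol_\sigma$.

\begin{definition}
We call $\Sol$ directionally differentiable at $g$ if, for every $h\in W^{1,1}_\star(I,V^*)$ and every $t\in\bar I$, the limit
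\[
\Sol'(g;h)(t):=\lim_{\eps\searrow0}\frac{\Sol(g+\eps h)(t)-\Sol(g)(t)}{\eps}
\]
exists in the norm of $V$.
\end{definition}

By Lipschitz continuity it suffices to check this for a dense set of directions. The limit then exists in the sense of Hadamard, and also in $L^p(I,V)$ for $p<\infty$. The following theorem is proved in Section \ref{sec:limit}.

\begin{theorem}\label{thm:1d}
Let $d=1$. Then $\Sol$ is directionally differentiable at every $g\in W^{1,1}_\star(I,L^1(\Omega))$.
\end{theorem}

This covers the whole control space $H^1_\star(I,L^2(\Omega))$ of \cite{GW,SWW}. The next two theorems are proved in Section \ref{sec:multi}.

\begin{theorem}\label{thm:sep}
Let $d\ge1$ and $g\in W^{1,1}_\star(I,L^2(\Omega))$ with $\int_I\|\dot g\|_\infty\dt<\infty$. Put $\lambda:=g+\Delta\Sol(g)$. Suppose there are $\kappa,r>0$ such that for every $t$, up to null sets,
\begin{equation}\label{eq:sep}
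\dist\big(\{\lambda(t)>1-\kappa\},\{\lambda(t)<-1+\kappa\}\big)\ge r .
\end{equation}
Then $\Sol$ is directionally differentiable at $g$. The assumptions hold for every proportional loading $g=u(t)\phi(x)$ with $u\in W^{1,1}_\star(I)$ and $\phi$ bounded and uniformly positive.
\end{theorem}

\begin{theorem}\label{thm:counter}
Let $d\ge2$. There are a control $g\in\bigcap_{p<\infty}C^\infty(\bar I,L^p(\Omega))$ that satisfies \eqref{eq:sep} and a direction $h\in C^\infty(\bar Q)$, with $g(0)=h(0)=0$, for which the difference quotients do not converge even in the sense of distributions.
\end{theorem}

The last theorem, proved in Section \ref{sec:control}, compares $\Sol$ with its viscous approximations.

\begin{theorem}\label{thm:visc}
Let $d=1$. There are $g,h\in C^\infty(\bar Q)$ with $g(0)=h(0)=0$ and $0\le g\le1$ such that
\begin{enumerate}
\item $\Sol(g)=0$, and the tangent cone of $K$ at $\lambda(t)=g(t)$ is $V^*$ for every $t\in\bar I$,
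\item for every $\sigma>0$, the map $\Sol_\sigma$ has G\^ateaux derivative zero at $g$,
\item $\Sol'(g;h)(T)\ne0$.
\end{enumerate}
\end{theorem}

\section{A-priori estimates and comparison principles}

\subsection{The differentiated state equation}

With $w:=\dot z$ and $f:=\dot g$, the state equation becomes the two-phase Hele-Shaw problem
\begin{equation}\label{eq:HS}
\dot\lambda=\Delta w+f,\qquad\lambda\in\Sign(w).
\end{equation}
We consider it on $(s,T)$ with arbitrary data $\lambda(s)\in K$ and $f\in L^1(s,T;V^*)$. The following facts on the stop operator in a Hilbert space are standard, see \cite[Section I.3]{Krejci} and \cite{Moreau}.
\begin{enumerate}
\item[(F1)] There is a unique solution $(\lambda,w)\in W^{1,1}(s,T;V^*)\times L^1(s,T;V)$. It satisfies $\langle\dot\lambda,w\rangle=0$. Hence $\|\dot\lambda\|_{V^*}^2=(\dot\lambda,f)_{V^*}$ and $\|\dot\lambda\|_{V^*}\le\|f\|_{V^*}$ a.e.
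\item[(F2)] The map $(\lambda(s),f)\mapsto w$ is continuous from $K\times L^1(s,T;V^*)$ to $L^1(s,T;V)$.
\item[(F3)] As the mesh size of $s=t_0<t_1<\dots$ tends to zero, the iterates of the scheme
\begin{equation}\label{eq:scheme}
F^j:=\lambda^{j-1}+\int_{t_{j-1}}^{t_j}f\dt,\qquad\lambda^j=F^j+\Delta y^j\in\Sign(y^j),\quad y^j\in V,
\end{equation}
converge to $\lambda$ in $V^*$, uniformly in time.
\end{enumerate}
For two solutions we have $(\lambda_1-\lambda_2)(w_1-w_2)\ge0$ pointwise, and the usual energy estimate gives
\begin{equation}\label{eq:energy}
\|(\lambda_1-\lambda_2)(t)\|_{V^*}^2+2\int_s^t\langle\lambda_1-\lambda_2,w_1-w_2\rangle
\le\Big(\|(\lambda_1-\lambda_2)(s)\|_{V^*}+\int_s^t\|f_1-f_2\|_{V^*}\Big)^2 .
\end{equation}
The next estimate goes back to Brezis and Strauss \cite{BS}.

\begin{lemma}\label{lem:L1}
Let $f_1,f_2\in L^1(I,L^2(\Omega))$, or let $d=1$ and $f_1,f_2\in L^1(Q)$. Then
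\[
\|(\lambda_1-\lambda_2)^+(t)\|_1\le\|(\lambda_1-\lambda_2)^+(s)\|_1+\int_s^t\|(f_1-f_2)^+\|_1 .
\]
\end{lemma}

\begin{proof}
Consider one step of \eqref{eq:scheme} and put $y:=y_1-y_2\in V\cap W^{2,1}_{\rm loc}(\Omega)$. On $\{y<0\}$ we have $\lambda_1\le\lambda_2$. On $\{y=0\}$ we have $\Delta y=0$ a.e. On $\{y>0\}$ we have $\lambda_1\ge\lambda_2$, and testing with $\min(ny^+,1)$ gives $\int_{\{y>0\}}\Delta y\le0$. Thus $\|(\lambda_1-\lambda_2)^+\|_1\le\|(F_1-F_2)^+\|_1$. Now sum over the steps and use (F3) and weak lower semicontinuity.
\end{proof}

\subsection{Estimates in one space dimension}

From here to the end of Section \ref{sec:limit} we assume $d=1$ and, after scaling, $\Omega=(0,1)$. We write $C_0$ for the continuous functions on $[0,1]$ that vanish at $0$ and $1$.

\begin{lemma}\label{lem:max}
Let $W$ be continuous on $[s,t]\times[0,1]$, let $e\in L^1(s,t;C_0)$ and $\beta\in L^1(s,t)$, and let $W_t\le e+\beta$ in distributions. Suppose that at almost every time $W$ is convex on each component of $\{e>0\}$. Then $\max W(t)\le\max W(s)+\int_s^t\beta$.
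\end{lemma}

\begin{proof}
By continuity, the inequality integrated in time holds for every $x$. So $\max_xW$ is the sum of an absolutely continuous and a non-increasing function, and it suffices to bound its derivative by $\beta$ almost everywhere. Let $t'$ be a Lebesgue point of $(e,\beta)$ at which the convexity assumption holds. A convex function with an interior maximum is constant. Hence $W(t')$ has a maximizer $x_0$ with $e(t',x_0)\le0$. Then
\[
\max W(t')-\max W(t'-\tau)\le W(t',x_0)-W(t'-\tau,x_0)\le\tau\beta(t')+o(\tau).\qedhere
\]
\end{proof}

By a \emph{component} of $w\in V$ we mean a connected component of $\{w\ne0\}$. We call $(w,f)\in V\times L^1(\Omega)$ a \emph{profile} if $w_{xx}=-f$ on every component $J$. In this case $w|_{\bar J}$ is of class $C^1$, and we call its derivatives \emph{slopes}. As $w$ vanishes on $\partial J$, all slopes on $\bar J$ are bounded by $\int_J|f|$. So is the sum of the moduli of the two end slopes. Summation over $J$ shows that $w_{xx}$ is a measure of norm at most $2\|f\|_1$.

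A time is \emph{regular} for a solution if $\lambda$ is differentiable in $V^*$ there and \eqref{eq:HS} holds. Almost every time is regular.

\begin{lemma}\label{lem:1d}
Let the right-hand sides in \eqref{eq:HS} belong to $L^1(Q)$.
\begin{enumerate}
\item[(a)] At a regular time, $w_{xx}=-f$ on every open interval on which $\lambda\equiv1$ or $\lambda\equiv-1$. In particular, $(w,f)$ is a profile. Moreover, $\|\lambda(t)-\lambda(s)\|_1\le3\int_s^t\|f\|_1$.
\item[(b)] $\|G(\lambda_1-\lambda_2)(t)\|_\infty\le\|G(\lambda_1-\lambda_2)(s)\|_\infty+\int_s^t\|G(f_1-f_2)\|_\infty$.
\item[(c)] If $\lambda_1(s)\le\lambda_2(s)$ and $f_1\le f_2$, then $\lambda_1\le\lambda_2$ and $w_1\le w_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a test function $\varphi\ge0$ supported in the interval, $\langle\lambda,\varphi\rangle$ is extremal at the given time, so $\langle\dot\lambda,\varphi\rangle=0$. The estimate holds because $\dot\lambda=w_{xx}+f$ is a measure of norm at most $3\|f\|_1$.

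(b) Apply Lemma \ref{lem:max} with $W=G(\lambda_1-\lambda_2)$ and $e=w_1-w_2$, and then exchange the indices.

(c) Lemma \ref{lem:L1} gives $\lambda_1\le\lambda_2$. Suppose that $\{w_1>w_2\}$ has a component at a regular time. There $\lambda_1=\lambda_2$, so $\dot\lambda_1=\dot\lambda_2$ as in (a). Then $w_1-w_2$ is convex and positive on this interval and vanishes at its ends, which is impossible.
\end{proof}

\begin{lemma}\label{lem:slopes}
Let profiles $(w_n,f_n)$ converge to a profile $(w,f)$ in $C_0\times L^1(\Omega)$. Let $x_n\to x$, where $x_n$ lies in a component $J_n$ of $w_n$ and $|w_n'(x_n)|\ge\gamma>0$. Then $w$ has a component $J$ with $x\in\bar J$ whose slope at $x$ has modulus at least $\gamma$. Along a subsequence, every compact subset of $J$ lies in $J_n$ for large $n$.
\end{lemma}

\begin{proof}
Since $\int_{J_n}|f_n|\ge\gamma$, the lengths of the $J_n$ are bounded below. Along a subsequence, $J_n$ tends to an interval $J_\infty$ of positive length, and $w_n'(x_n)\to\xi$ with $|\xi|\ge\gamma$. On $J_\infty$ we obtain $w'(y)=\xi-\int_x^yf$. Hence $w$ has no zero in some open subinterval of $J_\infty$ with endpoint $x$. Let $J$ be the component that contains this subinterval. The last assertion follows from uniform convergence.
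\end{proof}

\section{Splitting of the difference quotients}\label{sec:split}

\subsection{Perturbations starting at a given time}

Fix $g,h\in W^{1,1}_\star(I,L^1(\Omega))$. Such directions are dense. Put $f:=\dot g$ and $k:=\dot h$. By rate-independence we may use $t+\int_0^t(\|f\|_1+\|k\|_1)$ as the time variable, and so assume
\[
\|f(t)\|_1+\|k(t)\|_1\le1 .
\]
Constants $C$ depend only on the new final time. Let $(\lambda,w)$ be the solution that belongs to $g$.

A \emph{perturbation at time $s$} is a pair $(\eta^0,k^0)\in L^\infty(\Omega)\times L^\infty(I,L^1(\Omega))$ with $\lambda(s)+\eps\eta^0\in K$ for small $\eps>0$. Let $(\lambda_\eps,w_\eps)$ solve \eqref{eq:HS} with this initial value and with $f_\eps:=f+\eps k^0$. We take $\eps$ so small that $\|f_\eps\|_1\le2$. Define
\[
\eta_\eps:=\frac{\lambda_\eps-\lambda}\eps,\qquad v_\eps:=G\eta_\eps,\qquad
\omega_\eps^P:=\frac{w_\eps^+-w^+}\eps,\qquad\omega_\eps^N:=\frac{w^--w_\eps^-}\eps,\qquad\omega_\eps:=\omega^P_\eps+\omega^N_\eps .
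\]
Then $\dot v_\eps=\omega_\eps+Gk^0$. By Lemma \ref{lem:L1}, on $[s,t]$ we have
\[
\|\partial_xv_\eps\|_\infty\le\|\eta_\eps\|_1\le m:=\|\eta^0\|_1+\int_s^t\|k^0\|_1 .
\]
Thus $\{v_\eps(t)\}$ is relatively compact in $V$. We denote by $\Osc(\eta^0,k^0;t)$ the diameter, in the maximum norm, of its set of accumulation points for $\eps\searrow0$. One-sided estimates are enough to control this number.

\begin{lemma}\label{lem:onesided}
Let $\beta\ge0$. Suppose that for every strictly decreasing summable sequence $(\eps_j)$ there are weights $\rho_j\colon\Omega\to[0,1]$, convergent in $L^2(\Omega)$, such that $D_j:=v_{\eps_{j+1}}(t)-v_{\eps_j}(t)$ satisfies
\[
\int_0^x\rho_jD_j'\le\beta,\qquad\int_0^x(1-\rho_j)D_j'\ge-\beta
\]
for all $x$ and all large $j$. Then $\Osc(\eta^0,k^0;t)\le2\beta$.
\end{lemma}

\begin{proof}
Let $v,\tilde v$ be accumulation points. Choose $(\eps_j)$ such that the even terms approach $v$ and the odd terms approach $\tilde v$ in $V$. With the limit weight, both inequalities then hold for $v-\tilde v$ and for $\tilde v-v$. So both integrals have modulus at most $\beta$. Their sum is $(v-\tilde v)(x)$.
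\end{proof}

\subsection{An identity for three solutions}

The functions $\partial_xG\lambda_\eps$ are Lipschitz continuous in $(t,x)$, by Lemma \ref{lem:1d}(a). For Lipschitz functions $U_1,U_2$ and almost all $p,x$, mollification gives
\begin{equation}\label{eq:product}
\partial_t\int_p^xU_1\,\partial_xU_2=\big[U_1\,\partial_tU_2\big]_p^x+\int_p^x\big(\partial_tU_1\,\partial_xU_2-\partial_xU_1\,\partial_tU_2\big).
\end{equation}
Let $0<\eps'<\eps$ and $\alpha:=\eps'/\eps$. Put
\[
D:=v_{\eps'}-v_\eps,\qquad e^P:=\omega^P_{\eps'}-\omega^P_\eps,\qquad e^N:=\omega^N_{\eps'}-\omega^N_\eps,\qquad\rho:=\tfrac12(1+\lambda_{\eps'}).
\]
Then $D(s)=0$ and $D_t=e^P+e^N$. We have $\eps'e^P=w_{\eps'}^+-(1-\alpha)w^+-\alpha w_\eps^+$ and $\eps'D_{xx}=\lambda_{\eps'}-(1-\alpha)\lambda-\alpha\lambda_\eps$. Therefore
\begin{equation}\label{eq:convex}
w_{\eps'}>0,\quad\lambda_{\eps'}=\rho=1,\quad D_{xx}\ge0\qquad\text{on }\{e^P>0\}.
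\end{equation}
Every solution of \eqref{eq:HS} satisfies
\begin{equation}\label{eq:chain}
\tfrac12(1+\lambda)w_x=(w^+)_x,\qquad\tfrac12(1-\lambda)w_x=-(w^-)_x\qquad\text{a.e.}
\end{equation}
Using the first of these for all three solutions, we find
\[
\rho D_{tx}=e^P_x-\tfrac12(1-\alpha)\eta_{\eps'}w_x-\tfrac12(\alpha\eta_{\eps'}-\eta_\eps)\partial_xw_\eps .
\]
Now \eqref{eq:product} with $U_1=D_x$ and $U_2=\frac12(x+\partial_xG\lambda_{\eps'})$ yields
\begin{equation}\label{eq:three}
\partial_t\int_p^x\rho D_x=e^P(x)-e^P(p)+R(p,x),
\end{equation}
where
\begin{multline}\label{eq:R}
2R(p,x)=\big[D_x\,\partial_xw_{\eps'}\big]_p^x+\int_p^xD_xf_{\eps'}\\
-\int_p^x\Big((\eta_{\eps'}-\eta_\eps)\partial_xw_{\eps'}+(1-\alpha)\eta_{\eps'}w_x+(\alpha\eta_{\eps'}-\eta_\eps)\partial_xw_\eps\Big).
\end{multline}
The remainder contains no difference quotient of $w$. Estimates with $p=0$ are obtained by letting $p\searrow0$.

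\begin{lemma}\label{lem:crude}
For every perturbation at time $s$ we have $\Osc(\eta^0,k^0;t)\le Cm(t-s)$.
\end{lemma}

\begin{proof}
All slopes are bounded by $2$, so $|R|\le Cm$. By \eqref{eq:convex} and \eqref{eq:three}, Lemma \ref{lem:max} applies to $W=\int_0^x\rho D_x$ and $e=e^P$. It gives $W(t)\le Cm(t-s)$. The symmetry $(\lambda,w,f)\mapsto-(\lambda,w,f)$ turns this into $\int_0^x(1-\rho)D_x\ge-Cm(t-s)$. Since $\rho(t)\to\frac12(1+\lambda(t))$ in $L^2(\Omega)$, Lemma \ref{lem:onesided} applies.
\end{proof}

\section{Passing to the limit in the difference quotients}\label{sec:limit}

We mark with a hat the quantities that belong to the perturbation $(0,k)$ at time $0$. Thus
\[
\eps^{-1}\big(\Sol(g+\eps h)-\Sol(g)\big)=\hat v_\eps-Gh .
\]
The perturbations $(0,|k|)$ and $(0,-|k|)$ at time $0$ carry the additional marks $\sharp$ and $\flat$. By Lemma \ref{lem:1d}(c), the three functions $\hat\omega_\eps,\hat\omega_\eps^\sharp,\hat\omega_\eps^\flat$ are bounded in modulus by $\hat\omega_\eps^\sharp-\hat\omega_\eps^\flat$, whose time integral is at most $C$. Hence $\hat v_\eps,\hat v_\eps^\sharp,\hat v_\eps^\flat$ are uniformly Lipschitz in $x$ and of uniformly bounded variation in $t$. By Helly's theorem, every null sequence has a subsequence along which they converge in $C_0$ for every $t$. The limits are continuous in $t$ outside a countable set.

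Take two such sequences $(\eps_n^1)$ and $(\eps_n^2)$. Let $\hat v^1,\hat v^2$ be the corresponding limits of $\hat v_\eps$, and set
\[
M(t):=\|\hat v^1(t)-\hat v^2(t)\|_\infty .
\]
We abbreviate the index $\eps^1_n$ by $n$, and write $\hat v^\sharp,\hat v^\flat$ for the limits along the first sequence.

\begin{lemma}\label{lem:main}
For almost every $s$ we have $\limsup_{\tau\searrow0}\,(M(s+\tau)-M(s))/\tau\le0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:1d}]
Let $s<t$. Using Lemma \ref{lem:1d}(b), we compare $\hat v_\eps$ along both sequences with the perturbation $(\hat\eta_n(s),k)$ at time $s$. This gives
\begin{equation}\label{eq:restart}
M(t)\le\|\hat v^1(s)-\hat v_n(s)\|_\infty+\|\hat v^2(s)-\hat v_n(s)\|_\infty+\Osc(\hat\eta_n(s),k;t).
\end{equation}
Let $n\to\infty$. Lemma \ref{lem:crude} shows that $M(t)-Ct$ is non-increasing. Hence $M(t)\le M(0)+\int_0^tM'\le0$ by Lemma \ref{lem:main}. So the whole family $\hat v_\eps(t)$ converges in $C_0$, and by compactness in $V$.
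\end{proof}

The rest of this section proves Lemma \ref{lem:main}. By (F2) we may assume that $\hat w_n\to w$ in $V$ at almost every time. Then almost every $s$ has the following properties:
\begin{itemize}
\item it is regular for $(\lambda,w)$ and for all $(\hat\lambda_n,\hat w_n)$, and $\hat w_n(s)\to w(s)$ in $V$;
\item it is a Lebesgue point of $(f,k,w)$ with values in $L^1(\Omega)^2\times V$;
\item $\hat v^\sharp$ and $\hat v^\flat$ are continuous at $s$.
\end{itemize}
Fix such an $s$. Along a further subsequence, $|\hat\eta_n(s)|$ converges weakly-$*$ to a measure $\mu$ on $[0,1]$. Fix also $\delta\in(0,1)$. Constants $C$ do not depend on $\delta$.

\subsection{The fronts}

Let $\Sigma$ be the set of points at which $w(s)$ has a slope of modulus at least $\delta$. Only finitely many components contribute, so $\Sigma$ is compact. The points of $\Sigma$ at which $w(s)=0$ are called \emph{fronts}. We denote them by $b_1,\dots,b_L$, and note that
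\[
L\le1/\delta .
\]
A front is \emph{two-phase} if it is a common endpoint of two components of opposite sign. Otherwise it is \emph{one-phase}, and it is called positive or negative according to the sign of $w(s)$ on the adjacent component.

We describe all constructions at a one-phase front $b$ in the \emph{model case}, where $b$ is the right endpoint of a component on which $w(s)>0$. The other cases follow by reflection in $x$ and by change of sign. If $b<1$, then
\begin{equation}\label{eq:void}
\int_b^x(1-\lambda(s))>0\qquad\text{for all }x>b .
\end{equation}
Indeed, otherwise $w(s)$ would be $C^1$ near $b$ by Lemma \ref{lem:1d}(a). Its derivative at $b$ is negative, so $b$ would be two-phase. Consequently no component begins at $b$. Zeros of $w(s)$ accumulate at $b$ from the right, and the slopes tend to zero as $x\searrow b$.

Let $B_i$ and $B_i'$ be the relatively open intervals in $[0,1]$ with center $b_i$ and radii $3r$ and $2r$. We fix $r>0$ so small that:
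\begin{itemize}
\item the $\bar B_i$ are disjoint and contain no point of $\partial\Omega$ other than $b_i$;
\item every component with endpoint $b_i$ is longer than $3r$;
\item $\int_{B_i}|f(s)|+\mu(\bar B_i\setminus\{b_i\})<\delta^2$;
\item at a one-phase front, the slopes of $w(s)$ in $(b,b+3r]$ have modulus less than $\delta^2$.
\end{itemize}
Choose a finite union $\mathcal C\subset\{w(s)\ne0\}$ of compact intervals of positive length whose interior contains $\Sigma\setminus\bigcup B_i'$ and, for each one-phase front, the interval $[b-2r,b-r]$. By Lemma \ref{lem:slopes} and an argument by contradiction, there is $\nu\in(0,\delta^2)$ such that every profile with
\begin{equation}\label{eq:close}
\|\tilde w-w(s)\|_\infty+\|\tilde f-f(s)\|_1<\nu
\end{equation}
has the following properties.
\begin{enumerate}
\item[(P1)] $\tilde w$ has the same strict sign as $w(s)$ on $\mathcal C$.
\item[(P2)] $|\tilde w_x|\le\delta$ a.e.\ outside $\mathcal C\cup\bigcup B_i'$.
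\item[(P3)] At a one-phase front $b=b_i$, we have $|\tilde w_x|\le\delta^2$ a.e.\ in $B_i'$ outside the \emph{main component} of $\tilde w$, which is the one containing $[b-2r,b-r]$.
\end{enumerate}
These properties will make the remainder \eqref{eq:R} small away from the fronts. The two kinds of fronts need different arguments.

\subsection{Removing the perturbation at the two-phase fronts}

On each compact subset of $\{w(s)\ne0\}$ we have $\hat\eta_n(s)=0$ for large $n$. So at a two-phase front, $\hat\eta_n(s)\one_{B_i}$ converges to a multiple of the Dirac measure at $b_i$. Such a measure describes a shift of the front, and we remove it by a change of variables. Define
\[
\eta^0_n:=0\ \text{ on $B_i$ for all two-phase fronts,}\qquad\eta_n^0:=\hat\eta_n(s)\ \text{ elsewhere.}
\]

\begin{lemma}\label{lem:shift}
There is a time-independent $k^0\in L^1(\Omega)$ such that, for small $\tau$,
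\[
M(s+\tau)\le M(s)+4\delta\tau+\limsup_{n\to\infty}\Osc(\eta_n^0,k^0;s+\tau).
\]
\end{lemma}

\begin{proof}
Let $X\in C_c^\infty(\Omega)$ be supported in the intervals $B_i$ of the two-phase fronts, and put $\Phi:=\mathrm{id}+\eps X$. Consider the operators $A_\eps\varphi:=\eps^{-1}G(\varphi\circ\Phi-\varphi)$. The Green function is Lipschitz, so a substitution shows that they are uniformly bounded from $L^1(\Omega)$ to $C_0$. For smooth $\varphi$, and hence for all $\varphi\in L^1(\Omega)$, they converge to $A\varphi:=G(X\varphi_x)$.

By the chain rule, the pair $\tilde\lambda_\eps:=\hat\lambda_\eps\circ\Phi$, $\tilde w_\eps:=(\hat w_\eps\circ\Phi)/\Phi'^2$ solves \eqref{eq:HS} with right-hand side
\[
\tilde f_\eps=(f+\eps k)\circ\Phi+3\frac{\Phi''}{\Phi'^2}\,(\partial_x\hat w_\eps)\circ\Phi+2\Big(\frac{\Phi''}{\Phi'^3}\Big)'\,\hat w_\eps\circ\Phi .
\]
With (F2) we get
\[
\eps^{-1}G(\tilde f_\eps-f)\to\psi:=Af+G(k+3X''w_x+2X'''w)\qquad\text{in }L^1(I,C_0).
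\]
The time $s$ is a Lebesgue point of $\psi$. Choose $k^0$ with $\|Gk^0-\psi(s)\|_\infty<\delta$. Then $\int_s^{s+\tau}\|\psi-Gk^0\|_\infty\le2\delta\tau$ for small $\tau$.

Next, $\eps^{-1}G(\tilde\lambda_\eps-\lambda)=\hat v_\eps+\eps A_\eps\hat\eta_\eps+A_\eps\lambda$. Along our two sequences this converges at every time to $\tilde v^i:=\hat v^i+A\lambda$, and $\|\tilde v^1-\tilde v^2\|_\infty=M$. Near a two-phase front, $\lambda(s)$ is a step function with jump $\pm2$. We can therefore choose the values $X(b_i)$ such that $X\lambda_x(s)$ cancels the Dirac measures mentioned above. Then $G\eta_n^0\to\tilde v^1(s)$ in $C_0$. As in \eqref{eq:restart}, Lemma \ref{lem:1d}(b) gives
\[
M(s+\tau)\le\sum_{i=1}^2\big(\|\tilde v^i(s)-G\eta_n^0\|_\infty+2\delta\tau\big)+\Osc(\eta^0_n,k^0;s+\tau),
\]
and we let $n\to\infty$.
\end{proof}

\subsection{Upper and lower perturbations}

From now on we work on $I_\tau:=(s,s+\tau)$, and unmarked quantities belong to the perturbation $(\eta_n^0,k^0)$. A statement holds \emph{eventually} if it holds for all small $\tau$, then for all large $n$, and then for all small $\eps$ and $\eps'$. We write $o(1)$ for a quantity whose modulus is eventually below any prescribed positive number. Eventually $m\le C$.

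The marks $\sharp$ and $\flat$ without a hat refer to the perturbations $((\eta_n^0)^+,|k^0|)$ and $(-(\eta_n^0)^-,-|k^0|)$ at time $s$. A bar denotes their difference, for example $\bar\eta_\eps:=\eta_\eps^\sharp-\eta_\eps^\flat$. Lemma \ref{lem:1d}(c) gives
\[
|\eta_\eps|\le\bar\eta_\eps,\qquad|\omega_\eps^P|\le\bar\omega_\eps^P,\qquad|\omega_\eps^N|\le\bar\omega_\eps^N .
\]
In particular, $\bar\theta:=\partial_x\bar v_\eps$ is non-decreasing in $x$.

\begin{lemma}\label{lem:nojump}
Uniformly on $I_\tau\times\Omega$ we have $v_\eps-v_\eps(s)=o(1)$. For every front $b_i\in\Omega$, eventually
\begin{equation}\label{eq:theta}
\bar\theta(s,b_i-3r)-\delta^2\le\bar\theta\le\bar\theta(s,b_i+3r)+\delta^2\qquad\text{on }I_\tau\times B_i'.
\end{equation}
If $b_i$ is two-phase, then eventually $\int_{B_i'}|\eta_\eps|\le2\delta^2$ on $I_\tau$.
\end{lemma}

\begin{proof}
Mark with $\circ$ the perturbation $(\hat\eta_n^\sharp(s),|k|+|k^0|)$ at time $s$. Since $(\eta_n^0)^+\le\hat\eta_n^\sharp(s)$, we have $0\le\omega_\eps^\sharp\le\omega_\eps^\circ$. By Lemma \ref{lem:1d}(b), some accumulation point of $v_\eps^\circ(s+\tau)$ lies within $\|\hat v_n^\sharp(s)-\hat v^\sharp(s)\|_\infty+\tau\|k^0\|_1$ of $\hat v^\sharp(s+\tau)$. By Lemma \ref{lem:crude}, all others are at most $C\tau$ further away. We have $v_\eps^\circ(s)=\hat v_n^\sharp(s)$, and $\hat v^\sharp$ is continuous at $s$. Hence $\|\int_{I_\tau}\omega_\eps^\circ\|_\infty=o(1)$. The lower perturbation is treated in the same way, so $\|\int_{I_\tau}\bar\omega_\eps\|_\infty=o(1)$.

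Consequently $v_\eps-v_\eps(s)$ and $\bar v_\eps-\bar v_\eps(s)$ are $o(1)$. On $B_i'$, the monotone function $\bar\theta$ lies between its means over $(b_i-3r,b_i-2r)$ and $(b_i+2r,b_i+3r)$. These means change by $o(1)$ during $I_\tau$, which proves \eqref{eq:theta}. At a two-phase front, $\bar\theta(s)$ is constant on $B_i$, and the last claim follows.
\end{proof}

\subsection{A corrector at the one-phase fronts}

We aim to apply Lemma \ref{lem:onesided}. Given $\tau$ and $n$, fix a strictly decreasing summable sequence $(\eps_j)$, and let $\eps=\eps_j$, $\eps'=\eps_{j+1}$. The thresholds for $\tau$ and $n$ below do not depend on this sequence.

We enclose each one-phase front in an interval $Z=(p,q)$, called its \emph{zone}. A zone has the same sign as its front. Consider the model case. If $b<1$ and $\tau$ is small, then by \eqref{eq:void} there is $q_\tau\in(b,b+2r)$ with $\int_b^{q_\tau}(1-\lambda(s))=4\tau$. If $b=1$, put $q:=q_\tau:=1$.

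\begin{lemma}\label{lem:walls}
For small $\tau$ there are $p\in(b-2r,b-r)$ and, if $b<1$, $q\in(b,q_\tau)$ such that, as $j\to\infty$,
\[
\int_{I_\tau}\bar\omega_\eps^N(t,p)+\bar\omega_\eps^P(t,q)\dt\to0,\qquad\big|\{t\in I_\tau\mid w_\eps^\sharp(t,q)>0\}\big|\to0 .
\]
These points can be chosen outside any given null set.
\end{lemma}

\begin{proof}
Let $\mathcal V(x)$ be the supremum of $\sum_l|\lambda(t_l,x)-\lambda(t_{l-1},x)|$ over the dyadic partitions of $I_\tau$. By Lemma \ref{lem:1d}(a) and monotone convergence, $\|\mathcal V\|_1\le3\tau$. Also $|\lambda(t)-\lambda(s)|\le\mathcal V$ a.e.\ for every $t\in I_\tau$.

Let $b<1$. Since $\int_b^{q_\tau}(1-\lambda(s)-\mathcal V)>0$, there are $c>0$ and a set $E\subset(b,q_\tau)$ of positive measure with $\lambda\le1-c$ on $I_\tau\times E$. There $w\le0$, and $w_\eps^\sharp>0$ implies $\lambda_\eps^\sharp-\lambda\ge c$. By \eqref{eq:energy} and Lemma \ref{lem:L1},
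\[
\int_{I_\tau\times E}\frac{(w_\eps^\sharp)^+}{\eps}+\big|\{w_\eps^\sharp>0\}\cap(I_\tau\times E)\big|\le\frac{C\eps}c .
\]
The right-hand side is summable over $j$, and $\bar\omega_\eps^P\le(w_\eps^\sharp)^+/\eps$. So almost every $q\in E$ has the required properties.

The point $p$ is found in the same way with $w_\eps^\flat$ in place of $w_\eps^\sharp$, using that $1+\lambda(s)=2$ on $(b-2r,b-r)$ and $3\tau<2r$.
\end{proof}

Only countably many solutions are involved. By Fubini's theorem we may thus assume that \eqref{eq:product}, \eqref{eq:three} and (P3) can be evaluated at the endpoints of the zones in $\Omega$, for almost every time.

We call $t\in I_\tau$ \emph{good} if two conditions hold. First, $t$ is regular and \eqref{eq:close} holds for the unperturbed solution and for the unmarked, upper and lower solutions with parameters $\eps$ and $\eps'$. Second, $w_\eps^\sharp(t,q)\le0$ in the model case, and the corresponding condition holds at every other one-phase front. Since $w_\eps^\sharp$ is the largest of the seven rates, all their main components then end at or before $q$. By the Lebesgue point property, (F2) and Lemma \ref{lem:walls}, eventually
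\begin{equation}\label{eq:bad}
|\{t\in I_\tau\mid t\text{ is not good}\}|\le\delta^2\tau .
\end{equation}

The next lemma says that the negative part of the rate has little effect in a positive zone.

\begin{lemma}\label{lem:corr}
Let $Z$ be a positive zone. Eventually there are a Lipschitz function $\Psi_\eps\ge0$ on $\bar I_\tau\times\bar Z$ and a function $\beta_\eps\ge0$ of time such that $\partial_x\Psi_\eps=0$ where $\lambda_\eps^\sharp=1$, and
\[
\partial_t\Psi_\eps+\bar\omega_\eps^N\le\beta_\eps,\qquad\max\Psi_\eps(s)+\int_{I_\tau}\beta_\eps\le C\delta^2\tau .
\]
In particular, $\int_{I_\tau}\bar\omega_\eps^N(t,x)\dt\le C\delta^2\tau$ for all $x\in\bar Z$. The same holds for $\eps'$.
\end{lemma}

\begin{proof}
We treat the model case and drop the index $\eps$. Put $\Theta:=\bar\theta(s,b+3r)+\delta^2-\bar\theta$ if $b<1$, and $\Theta:=\sup|\bar\theta|-\bar\theta$ if $b=1$. By \eqref{eq:theta}, $0\le\Theta\le C$ on $I_\tau\times Z$. Define
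\[
Y:=\frac12\int_p^x(1-\lambda^\sharp),\qquad\Psi:=\int_p^x\Theta\,Y_x .
\]

\emph{Initial value.} We have $Y_x(s)\le\frac12(1-\lambda(s))$, which vanishes on $(p,b)$. So $\Psi(s)=0$ if $b=1$. If $b<1$, then for $x>b$ the number $\Theta(s,x)=\delta^2+\int_x^{b+3r}|\eta_n^0|$ has upper limit at most $2\delta^2$ as $n\to\infty$, by the choice of $r$. Fatou's lemma on $(b,q_\tau)$ gives $\Psi(s)\le5\delta^2\tau$ for large $n$. In both cases $Y\le C\tau$ on $I_\tau\times Z$, by Lemma \ref{lem:1d}(a).

\emph{Time derivative.} The second identity in \eqref{eq:chain} gives $\bar\omega_xY_x=\bar\omega_x^N+\frac12\bar\eta\,w_x^\flat$. Also $\Theta_x=-\bar\eta$ and $\Theta_t=-\bar\omega_x-2(G|k^0|)_x$. Hence \eqref{eq:product} yields
\begin{equation}\label{eq:Psi}
\Psi_t+\bar\omega^N=\bar\omega^N(\cdot,p)+\Theta\,Y_t+\int_p^x\bar\eta\,\big(Y_t-\tfrac12w_x^\flat\big)-2\int_p^x(G|k^0|)_x\,Y_x,
\end{equation}
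where
\[
2Y_t=w_x^\sharp(p)-w_x^\sharp(x)-\int_p^xf^\sharp .
\]
The last term of \eqref{eq:Psi} is bounded by $C\tau\|k^0\|_1$, which is eventually less than $\delta^2$. The second and third terms are always bounded by $C$.

Now let the time be good. On the main component of $w^\sharp$ we have $Y_t=0$. Beyond its right end $a$ we have $2Y_t=w_x^\sharp(a-)-w_x^\sharp(x)-\int_a^xf^\sharp\le3\delta^2$, because $w_x^\sharp(a-)\le0$ and (P3) holds. Where $\bar\eta>0$ we have $\lambda^\flat<1$. Such points lie outside the main component of $w^\flat$, so $|w_x^\flat|\le\delta^2$ there. Since $\Theta\ge0$ and $\bar\eta\ge0$, the second and third terms of \eqref{eq:Psi} are at most $C\delta^2$. The assertion follows from \eqref{eq:bad} and Lemma \ref{lem:walls}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}

Let $\rho^*:=1$ on the positive zones, $\rho^*:=0$ on the negative zones, and $\rho^*:=\rho$ elsewhere. Put $D^P:=\int_0^x\rho^*D_x$. We differentiate $D^P$ in time, using $D_t=e^P+e^N$ on the positive zones and \eqref{eq:three} on the intervals between the zones. This gives
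\begin{equation}\label{eq:DP}
D^P_t\le\gamma+\mathcal R+
\begin{cases}
e^P+|e^N|&\text{in the positive zones},\\
0&\text{in the negative zones},\\
e^P&\text{elsewhere}.
\end{cases}
\end{equation}
Here $\gamma(t)$ is the sum of $|e^N|$ over the endpoints of the positive zones and of $|e^P|$ over the endpoints of the negative zones. Further, $\mathcal R(t)$ is the essential supremum over $x$ of the sum of $|R|$ over the maximal subintervals of $(0,x)$ outside the zones. Lemmas \ref{lem:walls} and \ref{lem:corr}, with their counterparts for negative zones, show that eventually
\[
\int_{I_\tau}\gamma\le CL\delta^2\tau\le C\delta\tau .
\]

\emph{The remainder.} We always have $\mathcal R\le CL+C$. Let the time be good. By Lemma \ref{lem:nojump}, $\|D\|_\infty=o(1)$. Since $\|D_{xx}\|_1\le C$, we get $\|D_x\|_2=o(1)$ and $\|D_x\|_\infty\le C$. With \eqref{eq:close} this gives $\int_\Omega|D_xf_{\eps'}|\le C\nu+o(1)$. For the other terms of \eqref{eq:R} we distinguish three kinds of points outside the zones.
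\begin{itemize}
\item On $\mathcal C$ we have $\eta_\eps=\eta_{\eps'}=0$ by (P1), and therefore $D_x=o(1)$. This covers the endpoints $p$ of the zones.
\item On the interval $B_i'$ of a two-phase front, $|\eta_\eps|+|\eta_{\eps'}|$ has integral at most $4\delta^2$ by Lemma \ref{lem:nojump}. Therefore $|D_x|\le4\delta^2+o(1)$ there.
\item At all remaining points, the slopes of $w$, $w_\eps$ and $w_{\eps'}$ are bounded by $\delta$, by (P2) and (P3). At the endpoints $q\in\Omega$ of the zones they are bounded by $\delta^2$.
\end{itemize}
So $\mathcal R\le C\delta+CL\delta^2+o(1)$ at good times. In view of \eqref{eq:bad} and $L\le1/\delta$, eventually $\int_{I_\tau}\mathcal R\le C\delta\tau$.

\emph{The maximum principle.} Extend the correctors of Lemma \ref{lem:corr} continuously to $[0,1]$, constant in $x$ on each side of their zones. Set
\[
W:=D^P+\sum_{\text{positive zones}}(\Psi_\eps+\Psi_{\eps'}).
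\]
Let $e:=0$ in the negative zones and $e:=(e^P-\gamma)^+$ elsewhere. By the definition of $\gamma$ we have $e\in L^1(I_\tau,C_0)$. Since $|e^N|\le\bar\omega_\eps^N+\bar\omega_{\eps'}^N$, inequality \eqref{eq:DP} and Lemma \ref{lem:corr} give
\[
W_t\le e+\beta,\qquad\beta:=2\gamma+\mathcal R+\sum_{\text{positive zones}}(\beta_\eps+\beta_{\eps'}),\qquad\max W(s)+\int_{I_\tau}\beta\le C\delta\tau .
\]
On $\{e>0\}$, \eqref{eq:convex} gives $\rho^*=1$ and $\lambda_\eps^\sharp\ge\lambda_{\eps'}^\sharp\ge\lambda_{\eps'}=1$. So the correctors are locally constant there, and $W_{xx}=D_{xx}\ge0$. Lemma \ref{lem:max} yields $D^P\le W\le C\delta\tau$ at time $s+\tau$. A change of sign gives $\int_0^x(1-\rho^*)D_x\ge-C\delta\tau$ at that time.

The zones do not depend on $j$, so the weights $\rho^*(s+\tau)$ converge in $L^2(\Omega)$. Lemma \ref{lem:onesided} shows that $\Osc(\eta_n^0,k^0;s+\tau)\le C\delta\tau$ for small $\tau$ and large $n$. By Lemma \ref{lem:shift}, $M(s+\tau)\le M(s)+C\delta\tau$ for small $\tau$. Since $\delta$ was arbitrary, the lemma is proved.\qed

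\section{Higher space dimensions}\label{sec:multi}

We keep the notation $\lambda_\eps$, $w_\eps$ and $\eta_\eps=(\lambda_\eps-\lambda)/\eps$. The difference quotients of $\Sol$ converge in $V$ at time $t$ if and only if $\eta_\eps(t)$ converges in $V^*$.

\subsection{Separated yield zones}

Suppose that $F^j\ge-1$ is bounded in a step of \eqref{eq:scheme}. Let $y$ solve the obstacle problem $y\ge0$, $F^j+\Delta y\le1$, with complementarity. The Lewy--Stampacchia inequality gives $F^j+\Delta y\ge\min(F^j,1)\ge-1$. So $y^j=y$, and
\begin{equation}\label{eq:LS}
y^j\ge0,\qquad\lambda^j\ge\min(F^j,1).
\end{equation}
Moreover, $y^j$ is the smallest non-negative $y\in H^1(\Omega)$ with $F^j+\Delta y\le1$, see \cite[Section II.6]{KS}.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
We may assume that $\kappa\le1$ and that $k=\dot h$ is bounded. Choose a radial $\psi\in C^2(\R^d)$ with $\psi\ge0$, $\psi=0$ for $|x|\le r/4$, and $\Delta\psi\le-1$ for $r/2\le|x|\le\operatorname{diam}\Omega$. Fix $\tau>0$ with $\tau(1+\max_{|x|\le r/2}|\Delta\psi|)\le\kappa$.

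Let $s<t$ satisfy $\int_s^t\|f\|_\infty\le\tau/2$. It suffices to show that convergence of $\eta_\eps(s)$ implies convergence of $\eta_\eps(t)$. By \eqref{eq:energy}, it is enough to prove convergence at time $t$ for every fixed perturbation $(\eta^0,k)$ at time $s$, since we can take $\eta^0=\eta_{\eps_0}(s)$ with $\eps_0$ small. For small $\eps$ we have $\eps\|\eta^0\|_\infty+\int_s^t\|f_\eps\|_\infty\le\tau$.

\emph{Decoupling.} Let $\Omega_1$ be the set of points of $\Omega$ at distance less than $r/2$ from $\{\lambda(s)>1-\kappa\}$, and let $\Omega_2:=\Omega\setminus\Omega_1$. Let $(\lambda_\eps^{(i)},w_\eps^{(i)})$ solve \eqref{eq:HS} with the data $\one_{\Omega_i}\lambda_\eps(s)$ and $\one_{\Omega_i}f_\eps$, for $\eps\ge0$.

By \eqref{eq:sep}, $\one_{\Omega_1}\lambda(s)\ge-1+\kappa$. By induction with \eqref{eq:LS}, every step of the scheme for $i=1$ is an obstacle problem. Thus $Y^j:=y^1+\dots+y^j$ is the smallest $Y\in H^1(\Omega)$ with
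\[
Y\ge Y^{j-1},\qquad\Delta Y+\one_{\Omega_1}\Big(\lambda_\eps(s)+\int_s^{t_j}f_\eps\Big)\le1 .
\]
By induction, $Y^j$ is pointwise convex in $\eps$, and $Y^j\le\tau\psi(\cdot-x_0)$ for each $x_0\in\Omega_2$. By (F3), $\int_s^tw_\eps^{(1)}$ is convex in $\eps$, and $w_\eps^{(1)}$ vanishes near $\Omega_2$. Hence $\lambda_\eps^{(1)}=0$ on $\Omega_2$. The analogous statements, with concavity, hold for $i=2$. So the sum of the two solutions solves \eqref{eq:HS} with the full data, and $w_\eps=w_\eps^{(1)}+w_\eps^{(2)}$.

\emph{Convergence.} The quotients $\zeta_\eps:=\eps^{-1}\int_s^t(w_\eps^{(1)}-w_0^{(1)})$ are bounded in $V$ and decrease as $\eps\searrow0$. They have a weak limit $\zeta$. Let $\eta_\eps^\flat\le0$ belong to the perturbation $(-(\eta^0)^-,-|k|)$. By Lemma \ref{lem:L1},
\[
-\Delta\zeta_\eps=\one_{\Omega_1}\Big(\eta^0+\int_s^tk-\eta_\eps(t)\Big)\le\mu_\eps:=|\eta^0|+\int_s^t|k|-\eta_\eps^\flat(t).
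\]
The $\mu_\eps$ are non-negative and bounded in $V^*$. For $\eps<\eps_0$ we get $(\zeta_\eps,\zeta_\eps-\zeta)_V\le\langle\mu_\eps,\zeta_{\eps_0}-\zeta\rangle$. Let $\eps\to0$ along a sequence for which $\mu_\eps$ converges weakly, and then let $\eps_0\to0$. The right-hand side tends to zero, so $\zeta_\eps\to\zeta$ in $V$. The case $i=2$ is symmetric.

\emph{Proportional loadings.} We may assume $0<c\le\phi\le1$. Put $a^0:=0$, and let $a^j$ be the projection of $a^{j-1}+u(t_j)-u(t_{j-1})$ onto $[-1,1]$. We claim that $|\lambda^j-a^j\phi|\le1-\phi$. If the projection is inactive, then $F^j$ satisfies this bound, so $F^j\in K$ and $\lambda^j=F^j$. If it is active with $a^j=1$, then $F^j\ge2\phi-1$, and \eqref{eq:LS} gives the bound. The case $a^j=-1$ is symmetric. In the limit, for each $t$ we have $\lambda(t)\ge-1+c$ or $\lambda(t)\le1-c$. So for $\kappa=c$ one of the sets in \eqref{eq:sep} is empty.
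\end{proof}

\subsection{A counterexample}

We use thin periodic obstacles of small volume and large capacity, as in the homogenization theory of Cioranescu and Murat \cite{CiM}. They trap very small perturbations but cannot hold larger ones.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Fix $\varphi,\xi_0\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$, $\xi_0\ge0$ and $\int_\Omega\varphi\xi_0=1$. For small $\ell$ put $\varrho:=e^{-1/\ell}$, and let $d_\ell(x)$ be the distance of $(x_1,x_2)$ from $\ell\mathbb Z^2$. By rescaling fixed radial functions we obtain smooth periodic functions $u_\ell$ and $m_\ell$ of $(x_1,x_2)$ with these properties:
\begin{itemize}
\item $0\le u_\ell\le1$, with $u_\ell=0$ for $d_\ell\le\varrho\ell$ and $u_\ell=1$ for $d_\ell\ge2\varrho\ell$;
\item $m_\ell\ge0$ has mean one and is supported in $\{d_\ell\le\varrho\ell\}$.
\end{itemize}
Then $|\Omega\cap\{u_\ell<1\}|\le C\varrho^2$, and for every $p<\infty$,
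\[
\varrho^2\|\Delta(\varphi u_\ell)\|_p\le C\ell^{-2}\varrho^{2/p}\to0\qquad\text{as }\ell\to0 .
\]
By Fourier series, $m_\ell-1$ is the divergence of a periodic field with mean square at most $C\ell^2\log(1/\varrho)=C\ell$. Hence $\xi m_\ell\to\xi$ in $V^*$ for every $\xi\in C_c^\infty(\Omega)$.

\emph{Construction.} We choose $\ell_1,\ell_2,\dots$ in turn, and put
\[
\xi_n:=\xi_{n-1}m_{\ell_n},\qquad y_n:=n^2\varrho_n^2\varphi u_{\ell_n},\qquad\eps_n:=n\varrho_n^2,\qquad\eps_n':=\Big(n+\max_{j\le n}\|\xi_j\|_\infty\Big)^{-1}.
\]
We take $\ell_n$ so small that $\eps_n\le1/n$ and
\[
\|\xi_n-\xi_{n-1}\|_{V^*}\|\varphi\|_V\le2^{-n-2},\qquad\|\Delta y_n\|_{n+1}\le2^{-n^2}\min(\eps_j,\eps_j')\quad\text{for }1\le j<n .
\]
Let $t_n:=T(\frac12-2^{-n-2})$ for $n\ge0$, and $t_{-1}:=0$. Let $\chi_n$ be rescaled copies of one smooth non-decreasing function, with $\chi_n=0$ before $t_{n-1}$ and $\chi_n=1$ after $t_n$. Define
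\[
z:=-\sum_{n\ge1}\chi_ny_n,\qquad g:=-\chi_0-\Delta z,\qquad h:=\chi_0\xi_0 .
\]
Then $g$ has the asserted regularity, $z=\Sol(g)$ and $\lambda=-\chi_0$. In particular \eqref{eq:sep} holds. For small $\eps$ we have $g+\eps h\in K$ on $[0,t_0]$, so $\eta_\eps(t_0)=\xi_0$. For $\eps\in\{\eps_n,\eps_n'\}$ and $t\ge t_n$, (F1) gives
\begin{equation}\label{eq:tail}
\|\eta_\eps(t)-\eta_\eps(t_n)\|_{V^*}\le\frac1\eps\sum_{j>n}\|\Delta y_j\|_{V^*}\le C2^{-n}.
\end{equation}

\emph{The sequence $\eps=\eps_n'$.} For $1\le j\le n$, the pair $(-1+\eps\xi_j,\dot z)$ solves \eqref{eq:HS} on $(t_{j-1},t_j)$, because $\xi_jy_j=0$ and $0\le\eps\xi_j\le1$. Applying \eqref{eq:energy} on each of these intervals, we get $\|\eta_\eps(t_n)-\xi_n\|_{V^*}\le\sum_j\|\xi_j-\xi_{j-1}\|_{V^*}$. The same bound holds for $\|\xi_n-\xi_0\|_{V^*}$. Hence $\langle\eta_\eps(t_n),\varphi\rangle\ge\frac12$.

\emph{The sequence $\eps=\eps_n$.} On $(t_{n-1},t_n)$ we have $f=\dot\chi_n\Delta y_n$. Put $E:=\langle\lambda_\eps+1,y_n\rangle$. By (F1), $\dot\chi_n\dot E=-\|\dot\lambda_\eps\|_{V^*}^2$, so $E$ is non-increasing on this interval. Since $(\lambda_\eps+1)w_\eps\ge0$, estimate \eqref{eq:energy} gives
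\[
E(t_n)\le\int_{t_{n-1}}^{t_n}\dot\chi_nE\dt\le\int_{t_{n-1}}^{t_n}\langle\lambda_\eps-\lambda,w_\eps-w\rangle\dt\le C\eps^2 .
\]
As $0\le\eta_\eps\le2/\eps$, it follows that
\[
\langle\eta_\eps(t_n),\varphi\rangle\le\frac{E(t_n)}{\eps n^2\varrho_n^2}+\frac2\eps\,|\Omega\cap\{u_{\ell_n}<1\}|\le\frac Cn .
\]

By \eqref{eq:tail}, both bounds persist on $(T/2,T)$ up to an error $C2^{-n}$. So $\eta_\eps$ has no limit in distributions.
\end{proof}

\section{Consequences for the optimal control problem}\label{sec:control}

Let $j_1\colon L^2(I,V)\to\R$ and $j_2\colon V\to\R$ be continuously differentiable, and let $U_{\rm ad}\subset H^1_\star(I,L^2(\Omega))$ be convex. The problem of \cite{SWW}, with control constraints added, is
\begin{equation}\label{eq:P}
\min_{g\in U_{\rm ad}}\ j_1(z)+j_2(z(T))+\tfrac12\|g\|_{H^1(I,L^2(\Omega))}^2\qquad\text{subject to }z=\Sol(g).\tag{P}
\end{equation}
The chain rule now gives Bouligand stationarity.

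\begin{corollary}
Let $\bar g$ be a local solution of \eqref{eq:P} with state $\bar z$. Suppose that $d=1$, or that $\bar g$ satisfies the assumptions of Theorem \ref{thm:sep}. Then for all $g\in U_{\rm ad}$, with $\zeta:=\Sol'(\bar g;g-\bar g)$,
\[
j_1'(\bar z)\zeta+j_2'(\bar z(T))\zeta(T)+(\bar g,g-\bar g)_{H^1(I,L^2(\Omega))}\ge0 .
\]
\end{corollary}

It remains to show that the derivative in this condition cannot be recovered from the viscous derivatives. The construction resembles a Riesz product.

\begin{proof}[Proof of Theorem \ref{thm:visc}]
Let $\Omega=(0,1)$. Choose a smooth periodic $\psi\ge0$ with mean one that vanishes on an open interval. Choose $0\le\mu_0\in C_c^\infty((T/2,T)\times\Omega)$ with integral one. Define
\[
\mu_n(t,x):=\mu_{n-1}(t,x)\,\psi(nx-\Lambda_nt),\qquad p_n(t,x):=\int_t^T\mu_n(t',x)\,\mathrm dt' .
\]
Integration by parts in time shows that $\|p_n-p_{n-1}\|_{C(\bar I,C^2(\bar\Omega))}\le2^{-n-1}$ if $\Lambda_n$ is large enough. With this choice, $\frac12\le\int_Q\mu_n\le\frac32$ and $|\partial_{xx}p_n|\le C$ for all $n$. No time slice of the compact set $Z:=\bigcap_n\supp\mu_n$ contains an interval. Take $g\in C^\infty(\bar Q)$ with $0\le g\le1$, $g(0)=0$ and $\{g=1\}=Z$. Let $h=h(t)$ be smooth and non-decreasing, with $h(0)=0$ and $h=1$ on $[T/2,T]$.

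1. Since $g(t)\in K$, the state is zero for all $\sigma\ge0$. An element of $N_K(g(t))$ is continuous and vanishes on the dense set $\{g(t)<1\}$. So the normal cone is trivial and the tangent cone is $V^*$.

2. Let $\tilde h$ be any direction and $z_\eps:=\Sol_\sigma(g+\eps\tilde h)$. Testing \eqref{eq:state} with $\dot z_\eps$ gives
\[
\sigma\|\dot z_\eps\|_{L^2(I,V)}\le\|\dist_{V^*}(g+\eps\tilde h,K)\|_{L^2(I)} .
\]
By part 1 and dominated convergence, the right-hand side is $o(\eps)$.

3. Let $\zeta_\eps:=\eps^{-1}\Sol(g+\eps h)$. Lemma \ref{lem:1d}(c) gives $\dot\zeta_\eps\ge0$. For $t\ge T/2$, the constraint $\lambda_\eps\le1$ reads $1+\partial_{xx}\zeta_\eps\le(1-g)/\eps$. We multiply by $\mu_n=-\partial_tp_n$ and integrate by parts:
\[
\frac12\le\frac1\eps\int_Q(1-g)\mu_n-\int_Q\dot\zeta_\eps\,\partial_{xx}p_n\le\frac3{2\eps}\max_{\supp\mu_n}(1-g)+C\int_\Omega\zeta_\eps(T)\dx .
\]
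The supports decrease to $Z$, so the maximum tends to zero as $n\to\infty$. Thus $\int_\Omega\zeta_\eps(T)\dx\ge1/(2C)$ for all $\eps$. The limit exists by Theorem \ref{thm:1d} and is not zero.
\end{proof}

\begin{remark}
For polyhedra, \cite[Theorem 1.1]{BC2} characterizes the derivative by a system built from the state and the tangent cones along the trajectory. No such system can exist here. The controls $g$ and $g/2$ of Theorem \ref{thm:visc} have the same state and the same tangent cones at all times, yet $\Sol'(g/2;h)=0\ne\Sol'(g;h)$. The derivative depends on the yield zones as subsets of space-time.
\end{remark}

\section{Conclusion and outlook}

The rate-independent solution operator is directionally differentiable on the whole control space of \cite{GW,SWW} if and only if $d=1$. In every dimension it is directionally differentiable at controls of bounded rate with separated yield zones.

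Two questions remain open. First, we do not know whether \eqref{eq:sep} can be dropped from Theorem \ref{thm:sep} when $d\ge2$. Our treatment of touching yield zones uses that $\rho D_x$ has a primitive, whereas $\rho\nabla D$ is in general not a gradient. Second, we have proved that the derivative exists but have not given a formula for it. A multiplier system equivalent to Bouligand stationarity would have to account for the effect in Theorem \ref{thm:visc}.

\end{document}
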